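# Weak mixing of quantum Gibbs states within stably zero-free phases

Claude

*Autonomous unpublished manuscript*

## Abstract

A thermal phase can be described (a) by the absence of complex zeros of the partition function, or (b) by the insensitivity of the Gibbs state to distant changes of the system. Learning algorithms need the second description, while Lee–Yang theory supplies the first. We prove that a stable form of (a) implies (b) for non-commuting finite-range qubit Hamiltonians, in every lattice dimension and at every fixed temperature.

Our hypothesis concerns a box of couplings that contains the origin. The partition function must have no zeros in a volume-independent complex neighbourhood of the box, even after a perturbation by one operator whose norm is exponentially small in the size of its support. The hypothesis involves no boundary conditions. We conclude that any Hermitian perturbation at distance $r$ from a region $A$, whatever its strength and range, changes the state of $A$ by at most $C|A|e^{-r/\xi}$ in trace norm.

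The same hypothesis therefore gives exponential decay of correlations between arbitrary regions, an approximate Markov property with stretched-exponential decay, and uniqueness of the infinite-volume equilibrium state. We verify it for spin-1/2 nearest-neighbour XXZ ferromagnets, including the isotropic Heisenberg model, in any non-zero longitudinal field and at any positive temperature.

## I. Introduction

There are two traditional ways to say that a lattice system is away from a phase transition. Following Yang and Lee [1], one can ask that the complex zeros of its partition function stay away from the physical parameters as the volume grows. Alternatively, one can ask that the bulk forget its boundary conditions. For classical spins, Dobrushin and Shlosman [2] showed that strong versions of these requirements are equivalent. Their analytic condition, however, already ranges over all boundary conditions.

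**Zeros and Correlations.** Much less is known for quantum spins. Harrow, Mehraban and Soleimanifar [3] deduced decay of correlations from the absence of zeros. For non-commuting Hamiltonians in more than one dimension, their bound requires a separation that grows with the system size. They asked whether this restriction can be removed, and whether the absence of zeros also controls the conditional mutual information.

These questions matter for learning. Onorati, Rouzé, Stilck França and Watson [4] showed that Gibbs states can be learned from few samples throughout a box of couplings, provided that correlations decay exponentially there. They pointed out that the known results could not derive this assumption from analyticity in the general non-commuting case. Their assumption is demanding, because it bounds the correlation of one site with an arbitrary observable on the entire distant region. Standard analytic estimates lose a factor exponential in the size of that region.

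In this work we derive the assumption from a zero-free condition on the same box of couplings. We prove more, namely *weak mixing*: the state of a region is insensitive to every modification of the Hamiltonian far from it. Such a modification may force the distant spins into an entangled state of exponentially small probability. To our knowledge, the implication is new even for general classical spin systems.

**Ferromagnets in a Field.** A hypothesis without boundary conditions is useful because Lee–Yang theorems do not cover boundary conditions that oppose the field. They therefore give no direct information about competing equilibrium states. Our theorem closes this gap for the spin-1/2 Heisenberg ferromagnet in a non-zero field, at every positive temperature and in every dimension.

## II. Summary of main results

Let $\Lambda=[-L,L]^D\cap\mathbb Z^D$ carry one qubit per site, and put $n=|\Lambda|$. Distances are in the $\ell_\infty$ metric, and $\Lambda(j,r)$ is the set of sites of $\Lambda$ within distance $r$ of $j$. We study Hamiltonians
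$$
H(x)=\sum_{i\in\Lambda}u_i+\sum_{\alpha}x_\alpha V_\alpha,\qquad x\in\Phi=\prod_\alpha I_\alpha .
$$
Each $I_\alpha\subset[-1,1]$ is a closed interval containing $0$. The operators $u_i$ and $V_\alpha$ are Hermitian with norm at most $b$. The term $u_i$ acts on site $i$. The term $V_\alpha$ acts on a ball $\Lambda(j_\alpha,r_0)$ with $r_0\ge1$, and at most $q$ indices share a centre. No commutation is assumed.

For a fixed $\beta>0$ and a Hermitian operator $W$, let
$$
\sigma^W(x)=\frac{e^{-\beta H(x)-W}}{\operatorname{tr}e^{-\beta H(x)-W}},\qquad \sigma(x)=\sigma^0(x).
$$
Subscripts on states denote marginals.

### A. From zeros to weak mixing

#### 1. The zero-free condition

Let $\Phi_\delta$ be the set of complex vectors $z$ with $\operatorname{dist}(z_\alpha,I_\alpha)\le\delta$ for all $\alpha$. Call an operator $Y$ *$a$-small* if it is supported on a non-empty set $S$ and $\|Y\|\le e^{-a|S|}$. It need not be Hermitian.

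**Condition II.1 (Stable absence of zeros).** There are $\delta,a>0$ for which at least one of the following statements holds.

(i) $\operatorname{tr}\big[(1+Y)e^{-\beta H(z)}\big]\neq0$ for all $z\in\Phi_\delta$ and all $a$-small $Y$.

(ii) $\operatorname{tr}e^{-\beta H(z)-Y}\neq0$ for all $z\in\Phi_\delta$ and all $a$-small $Y$.

The constant $a$ may be arbitrarily large. Version (ii) holds if there are no zeros in a uniform neighbourhood of the family in the usual space of interactions, with norm $\sup_i\sum_{S\ni i}e^{a|S|}\|Y_S\|$. Version (i) holds if
$$
\operatorname{tr}\Big[e^{-\beta H(z)}\bigotimes_i(1+t_i)\Big]\neq0
$$
for all $z\in\Phi_\delta$ and all single-site operators with $\|t_i\|\le\delta$ (Lemma A.1). For a classical model it is therefore enough that the partition function be zero-free in the couplings and in small complex fields.

The operator $Y$ cannot be omitted. Remark D.3 gives a model whose partition function has no zeros near real couplings but which does not mix.

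Below, the constants $c,C,\xi>0$ depend only on $D,r_0,q,b,\beta,\delta,a$.

#### 2. Weak mixing for arbitrary quantum boundary conditions

**Theorem II.2.** Assume Condition II.1. Let $x\in\Phi$, let $A,F\subset\Lambda$ be disjoint, and let $W$ be any Hermitian operator supported on $F$. Then
$$
\big\|\sigma^W_{AF}(x)-\sigma_A(x)\otimes\sigma^W_F(x)\big\|_1\le C\,|A|\,e^{-\operatorname{dist}(A,F)/\xi}.
$$

The bound does not depend on $n$, $|F|$ or $\|W\|$. Tracing out $F$ gives weak mixing. Setting $W=0$ gives decay of correlations in trace norm.

**Proof ideas:** We surround a site by thin concentric shells and attach one complex variable to the couplings of each shell. We then study the ratio $E$ of the partition function with an arbitrary exterior to the partition function with none. This ratio is holomorphic. It may have zeros, and at first we know only that it is bounded by the exponential of a power of the radius.

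Every Taylor monomial of $E$ either has very high total degree, or has low degree in some shell. Monomials of the first kind are negligible. Those of the second kind are controlled by the system in which that shell is almost switched off, and there the interior nearly cancels from the ratio. So the complex growth of $E$ in the inner variables is hardly larger than its real oscillation in a few more variables.

Conversely, the real oscillation is smaller than the complex growth by a definite fraction. Alternating these two estimates removes the influence of the exterior as we move inwards.

Non-commutativity enters when a shell is almost switched off. The weak coupling then probes the interior at many imaginary times, whereas Condition II.1 is static. We reduce imaginary-time correlations to static ones using the maximum principle and a Lieb–Robinson bound for slightly non-Hermitian interactions.

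#### 3. Consequences

**Corollary II.3.** Assume Condition II.1 and let $x\in\Phi$.

(a) For observables $X_A,X_F$ supported on disjoint regions $A,F$,
$$
|\operatorname{Cov}_{\sigma(x)}(X_A,X_F)|\le C\min\{|A|,|F|\}\,\|X_A\|\|X_F\|\,e^{-\operatorname{dist}(A,F)/\xi}.
$$

(b) For every partition $\Lambda=A\sqcup B\sqcup F$,
$$
I(A:F|B)_{\sigma(x)}\le Cn^{C}\exp\big(-c\operatorname{dist}(A,F)^{1/D}\big).
$$

(c) Suppose that the family is defined on $\mathbb Z^D$ and that its restrictions to all cubes $\Lambda$ satisfy the condition with the same constants. Then $H(x)$ has exactly one $\beta$-KMS state.

Part (a) is the decay hypothesis of [4]. In the setting of that paper, Condition II.1 is thus sufficient for its algorithm that learns local observables throughout the phase. It is also sufficient for the Wasserstein continuity bound of [4]. Together with Hamiltonian learning [5], that bound gives tomography to fixed error per site from polylogarithmically many copies.

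### B. Ferromagnets in a non-zero field

Consider
$$
H=-\sum_{e=\{i,j\}}x_e\big(Z_iZ_j+\Delta_e(X_iX_j+Y_iY_j)\big)-\mu\sum_iZ_i, \tag{1}
$$
where $e$ runs over nearest-neighbour edges, $x_e\in[0,1]$ and $\Delta_e\in[-1,1]$. The isotropic Heisenberg ferromagnet has $x_e=\Delta_e=1$.

**Theorem II.4.** For every $D$, every $\beta>0$ and every $\mu\ne0$, the family (1) satisfies Condition II.1(i), with constants that depend only on $D,\beta,\mu$. Hence Theorem II.2 and Corollary II.3 hold for these models without further assumptions.

**Proof ideas:** The quantum Lee–Yang theorem bounds expectation values at real couplings and complex field. A cluster expansion bounds them at complex couplings and large field. Interpolating their Chebyshev coefficients between these two regimes gives a bound at complex couplings and the physical field.

## III. Comparison to previous work

### A. Classical literature

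Dobrushin and Shlosman [2] derive strong spatial mixing from the absence of zeros under all boundary conditions. Later work on general graphs [6] likewise uses zero-freeness of pinned systems, or models in which pinning amounts to deleting vertices. Theorem II.2 assumes nothing about pinned systems. It concludes weak mixing in the sense of [7].

Strong mixing should not be expected under our hypothesis. The Ising model in a field satisfies Condition II.1 by Theorem II.4, and it is believed to violate strong mixing at some parameters in three dimensions [7, 8].

Penrose and Lebowitz [9] used the Lee–Yang theorem to prove decay of truncated correlation functions. Ott [10] proved weak mixing for the Ising model in a field through the random-cluster representation. The case $\Delta_e=0$ of Theorem II.4 recovers the nearest-neighbour version of that result without correlation inequalities.

### B. Previous work on quantum partition functions

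The closest work is [3], where decay of covariances is obtained at distances $\Omega(\log n)$, and at all distances for commuting or one-dimensional systems. Putterman, Zlokapa and Cotler [11] remove the restriction on the distance in a regime where a cluster expansion converges. Theorem II.2 requires no such expansion, and it allows distant regions and perturbations of any size.

Corollary II.3(a) and (b) answer Questions 1(a) and 2 of [3] under Condition II.1. Our condition varies the couplings independently, while [3] complexifies a single inverse temperature. We do not claim these conclusions under their hypothesis.

At high temperature, the uniform Markov property is proved in [12]. At every temperature, Chen and Rouzé [13] prove a Markov property for small regions. We pass from small to large regions by cutting and regluing with local channels, in the spirit of [14, 15]. The new input to that step is the mixing estimate.

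Yin and Khemani [8] take a boundary-uniform decay condition as the hypothesis for fast mixing of commuting models. Rouzé and Stilck França [16] give block conditions for rapid mixing of quantum Gibbs samplers.

Lieb–Robinson bounds with tails exponential in the volume were proved by McDonough, Yin, Lucas and Zhang [17]. We need a version for complex couplings and large initial supports, which we prove here. The replacement of imaginary-time evolution by real-time evolution goes back to quantum belief propagation [18]. The change of variable in Appendix D is taken from Barvinok's interpolation method [19].

### C. Previous work on quantum ferromagnets

The quantum Lee–Yang theorem is due to Asano and to Suzuki and Fisher [20]. Analyticity of correlation functions in the field and decay of transverse correlations were studied in [21]. Rayudu and Takahashi [22] recently studied the spectral gap of Lee–Yang Hamiltonians. We know of no earlier bound that is uniform over all quantum boundary conditions for the Heisenberg ferromagnet at low temperature and small field.

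## IV. Discussion and Conclusions

**Zeros and Correlations.** Under Condition II.1, free-boundary partition functions control every boundary condition. The proof relies on the polynomial growth of the lattice and on the freedom to switch couplings off individually. It does not cover phases that are destroyed by such dilution. We have not treated the converse implication, and the exponent $1/D$ in Corollary II.3(b) is probably not optimal.

**Ferromagnets in a Field.** Our verification uses conservation of the total magnetisation. It would be interesting to extend it to Lee–Yang models without this symmetry.

# Supplemental Material

## Appendix A: Preliminaries

We write $\|\cdot\|$ for the operator norm. For any matrix $K$ with $\operatorname{tr}e^{-K}\ne0$, put $\langle O\rangle_K=\operatorname{tr}(Oe^{-K})/\operatorname{tr}e^{-K}$.

If $K$ is Hermitian and $\tau_1,\dots,\tau_k\ge0$ sum to one, Hölder's inequality gives
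$$
\big|\operatorname{tr}\big(Y_1e^{-\tau_1K}\cdots Y_ke^{-\tau_kK}\big)\big|\le\operatorname{tr}e^{-K}\prod_i\|Y_i\|. \tag{A1}
$$
The Dyson series then shows that
$$
|\operatorname{tr}e^{-K-Y}|\le e^{\|Y\|}\operatorname{tr}e^{-K}\quad\text{for every matrix }Y. \tag{A2}
$$
For Hermitian $Y$ we also have $\operatorname{tr}e^{-K-Y}\ge e^{-\|Y\|}\operatorname{tr}e^{-K}$.

In Appendices A–D we fix $x\in\Phi$ and absorb $\beta$ by writing
$$
U=\beta\sum_iu_i,\qquad h_j=\beta\sum_{\alpha:\,j_\alpha=j}x_\alpha V_\alpha,\qquad H[z]=U+\sum_jz_jh_j .
$$
We have $\beta\|u_j\|+\|h_j\|\le J:=\beta b(q+1)$. If every $z_j$ is within $\delta$ of $[0,1]$, the corresponding couplings lie in $\Phi_\delta$. All estimates are uniform in $x$.

**Lemma A.1.** Let $P=\bigotimes_{i\in S}P_i$ be a Pauli string and $\rho$ any matrix. Suppose that $\operatorname{tr}[\rho\prod_{i\in S}(1+\lambda P_i)]\ne0$ for all $|\lambda|\le\eta$. Then $|\operatorname{tr}\rho P|\le\eta^{-|S|}|\operatorname{tr}\rho|$.

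*Proof.* The expression is a polynomial in $\lambda$ with constant term $\operatorname{tr}\rho$. If $\operatorname{tr}\rho P\neq0$, this number is the leading coefficient, and all $|S|$ roots have modulus greater than $\eta$. ∎

An operator $O$ on $S$ is a combination of $4^{|S|}$ Pauli strings with coefficients of modulus at most $\|O\|$. Hence a bound $|\langle P\rangle_{\beta H(z)}|\le C^{|\operatorname{supp}P|}$, for all Pauli strings and all $z\in\Phi_\delta$, implies Condition II.1(i).

**Lemma A.2 (Static expectations).** Assume Condition II.1. For every $\kappa>0$ there is $\delta_\kappa>0$ with the following property. Let $A\subset\Lambda$ be non-empty. Suppose that every $z_j$ is within $\delta_\kappa$ of $[0,1]$, and that $z_j=0$ unless $\Lambda(j,r_0)\subset A$. Then $\operatorname{tr}e^{-H[z]}\neq0$, and every $O$ supported on $S\subset A$ satisfies
$$
|\langle O\rangle_{H[z]}|\le C|A|\,e^{\kappa|S|}\|O\|.
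$$

*Proof.* Non-vanishing is the case $Y=0$ of the condition. We first prove the bound with $a$ in place of $\kappa$ and $\delta/2$ in place of $\delta_\kappa$. Let $Y$ be $a$-small.

In case (i), $1+\lambda\langle Y\rangle_{H[z]}\ne0$ for $|\lambda|\le1$. Hence $|\langle Y\rangle_{H[z]}|<1$.

In case (ii), consider
$$
v(z,Y)=C_1|A|-\log\left|\frac{\operatorname{tr}e^{-H[z]-Y}}{\operatorname{tr}e^{-U}}\right|.
$$
For a suitable constant $C_1$, this function is positive by (A2). It is harmonic along complex lines in the zero-free set.

Let $y\in[0,1]^\Lambda$ be the point nearest to $z$ in each coordinate. Then $v(y,0)\le C|A|$. Harnack's inequality for $\lambda\mapsto v(y+\lambda(z-y),0)$ on $|\lambda|<2$ gives $v(z,0)\le C|A|$. The gradient bound for the positive harmonic function $\lambda\mapsto v(z,\lambda Y)$ on the unit disc then gives
$$
|\langle Y\rangle_{H[z]}|\le2v(z,0)\le C|A|.
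$$

To improve the exponent, take $\delta_\kappa\le\delta/8$ and $\|O\|=1$. Put $\varrho_1=\delta/(4\delta_\kappa)\ge2$. The function
$$
\lambda\mapsto\langle O\rangle_{H[\operatorname{Re}z+\lambda\operatorname{Im}z]}
$$
is bounded by $C|A|e^{a|S|}$ on $|\lambda|\le\varrho_1$, and by $1$ for real $\lambda$. In the upper half-disc, the circular arc has harmonic measure at most $2/\varrho_1$ from $\lambda=i$. The two-constants theorem bounds the value there by $(C|A|e^{a|S|})^{2/\varrho_1}$. Choose $\delta_\kappa$ so that $2a/\varrho_1\le\kappa$. ∎

## Appendix B: Complex Hamiltonians in contact with an arbitrary system

The goal of this appendix is the following factorisation estimate. Let $A\subset\Lambda$ be a rectangular box. For $z$ supported as in Lemma A.2, let $H_A[z]$ be the part of $H[z]$ that acts on $A$.

**Proposition B.1 (Weak contact).** Assume Condition II.1. There are $\delta_*,c_*>0$, depending only on the constants of the model, such that the following holds. Suppose that:

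- every $z_j$ is within $\delta_*$ of $[0,1]$;
- $K$ is any Hermitian operator on $A^c$;
- $V$ is a sum of at most $N$ operators of norm at most $J$, each supported on a ball of radius $r_0$.

Then, for all complex $\lambda$ with $|\lambda|\le c_*/(N|A|)$,
$$
\left|\frac{\operatorname{tr}e^{-H_A[z]-K-\lambda V}}{\operatorname{tr}_Ae^{-H_A[z]}\;\operatorname{tr}_{A^c}e^{-K}}-1\right|\le\frac12 .
$$

For Hermitian $H_A[z]$ this follows from (A1). For complex $z$, a trace-norm estimate would lose a factor exponential in $|A|$.

### 1. Real-time evolution with volume tails

Consider $G=\sum_{j\in A}g_j$, with $g_j$ supported on $\Lambda(j,r_0)\cap A$. Call $G$ *$\epsilon$-admissible* if each $g_j$ is within $\epsilon$ of a Hermitian operator of norm at most $J$ on the same ball. Put $\alpha_t(O)=e^{itG}Oe^{-itG}$.

Tile $\mathbb Z^D$ by cubes of side $\ell$. Their non-empty intersections with $A$ are called *blocks*. Two blocks are adjacent if they contain sites at distance one. For a set $X$ of blocks, $|X|$ is their number, and $X^+$ is obtained by adding all adjacent blocks. Thus $|X^+|\le3^D|X|$.

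A connected set $S$ of sites meets at most
$$
2^D(1+2|S|/\ell) \tag{B1}
$$
blocks. To see this, traverse $S$ by a walk with at most $2|S|$ vertices, and split the walk into pieces with at most $\ell$ vertices each.

**Lemma B.2.** Fix $t_0>0$ and $\gamma\ge1$. For every sufficiently large $\ell$ there is $\epsilon>0$ such that the following holds, with both thresholds independent of $A$.

Let $G$ be $\epsilon$-admissible and $|t|\le t_0$. Let $O$ act on a set $X$ of blocks and on an auxiliary system. Then $\alpha_t(O)=\sum_ZO_Z$, where $O_Z$ acts on the set of blocks $Z$ and the auxiliary system, and
$$
\sum_Ze^{\gamma|Z|}\|O_Z\|\le e^{(3^D\gamma+1)|X|}\|O\|.
$$
Each $Z$ contains $X^+$, and each connected component of $Z$ meets $X$.

*Proof.* Call $t_0$ *good* if there are $\kappa,C_0,\epsilon_0>0$ with the following property. For $\epsilon_0$-admissible $G$, $|t|\le t_0$ and $O$ supported on $\Lambda(j,r_0)\cap A$,
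$$
\alpha_t(O)=\sum_{S\ni j}O_S,\qquad\sum_Se^{\kappa|S|}\|O_S\|\le C_0\|O\|, \tag{B2}
$$
where $S$ runs over connected sets of sites.

*Step 1: small times are good.* The $k$-fold commutator of $G$ with $O$ is a sum of terms whose norms add up to at most $C^kk!\|O\|$. Each term is supported on a connected set of at most $(k+1)(2r_0+1)^D$ sites. The exponential series therefore gives (B2) with $\kappa=\epsilon_0=1$ for small $t_0$.

*Step 2: the lemma holds at good times.* Constants in this step may depend on $t_0$ and $\gamma$, but not on $\ell$ or $\epsilon$. We may assume $X\neq\emptyset$.

Split $G=G_{\rm in}+G_{\rm out}$, where $G_{\rm in}$ contains the terms whose balls meet $X$. Then $\alpha_t(O)=T(t)OT(t)^{-1}$, with
$$
T(t)=e^{itG}e^{-itG_{\rm out}},\qquad T'(t)=iT(t)M(t),\qquad M(t)=e^{itG_{\rm out}}G_{\rm in}e^{-itG_{\rm out}}.
$$
Define
$$
\|Y\|_X=\inf\sum_Ze^{\gamma|Z\setminus X^+|}\|Y_Z\|,
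$$
the infimum being over decompositions with sets $Z$ as in the statement. This norm is submultiplicative. It equals the operator norm for operators supported on $X^+$.

Apply (B2), for the evolution generated by $G_{\rm out}$, to each term of $M(t)$. There are at most $3^D\ell^D|X|$ such terms. For large $\ell$, the pieces with $|S|\le\ell/2$ are supported on $X^+$. By (B1), the other pieces of a single term have total $\|\cdot\|_X$-norm at most $Ce^{-\kappa\ell/4}$.

Each term of $M(t)$ is also within $C\epsilon$ of a Hermitian operator. Indeed, multiply the deviation of all the $g_j$ from their Hermitian reference by a complex number $\lambda$. The resulting term is holomorphic in $\lambda$ and Hermitian at $\lambda=0$. By (B2) it is bounded for $|\lambda|\le\epsilon_0/\epsilon$, so the Schwarz lemma applies.

Let $M_0(t)$ be the Hermitian part of the sum of all pieces with $|S|\le\ell/2$. We obtain
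$$
\|M(t)-M_0(t)\|_X\le C\ell^D|X|\big(\epsilon+e^{-\kappa\ell/4}\big)\le\frac{|X|}{2t_0},
$$
on choosing first $\ell$ large and then $\epsilon$ small. Since $\|e^{isM_0(t)}\|_X=1$ for real $s$,
$$
\|T(t+s)^{\pm1}\|_X\le\|T(t)^{\pm1}\|_X\Big(1+\frac{|s||X|}{2t_0}\Big)+o(s).
$$
Thus $\|T(t)^{\pm1}\|_X\le e^{|X|/2}$. Expanding $T(t)OT(t)^{-1}$ and using $|X^+|\le3^D|X|$ proves the claim.

*Step 3: if $t_0$ is good, then so is $2t_0$.* For $|t|\le2t_0$, expand $\alpha_{t/2}(O)$ by (B2). Apply Step 2, with $\gamma=1$, to each $\alpha_{t/2}(O_S)$. For a fixed large $\ell$, (B1) bounds the resulting factor by $Ce^{\kappa|S|}$.

Hence $\alpha_t(O)=\sum_ZO_Z$ over connected sets of blocks whose union contains $j$, with $\sum_Ze^{|Z|}\|O_Z\|\le C\|O\|$. This is (B2) with exponent $\ell^{-D}$.

All times are therefore good, and Step 2 completes the proof. ∎

### 2. Proof of Proposition B.1

For operators on $\Lambda$, define
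$$
\|Y\|_{(\gamma)}=\inf\Big\{\sum_Xe^{\gamma|X|}\|Y_X\|:\ Y=\sum_XY_X\Big\}.
$$
Here $X$ is any set of blocks, possibly empty, and $Y_X$ acts on $X$ and on all of $A^c$. This norm is submultiplicative, and $\|1\|_{(\gamma)}=1$.

We choose the constants in the following order.

1. Set $\gamma'=3^D+2$ and $t_0^2=3^D\gamma'+3$.
2. Fix $\ell>2r_0$ so that Lemma B.2 applies for $\gamma=1$ and for $\gamma=\gamma'$.
3. Fix $\delta_*$ so that $H_A[z]$ is admissible in both cases and Lemma A.2 applies with $\kappa=\ell^{-D}$.

Write $G_\lambda=H_A[z]+K+\lambda V$. Conjugation by $e^{itK}$ preserves our norms. Each term of $V$ meets at most $2^D$ blocks, so Lemma B.2 gives
$$
\|e^{itG_0}Ve^{-itG_0}\|_{(\gamma)}\le CN\qquad(|t|\le t_0).
$$
If $|\lambda|\le c/N$, the Dyson series bounds the $(\gamma)$-norms of $e^{itG_\lambda}e^{-itG_0}$ and of its inverse by $\sqrt2$. Thus, for $Y$ acting on $X$ and $A^c$,
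$$
\|e^{itG_\lambda}Ye^{-itG_\lambda}\|_{(\gamma)}\le2e^{(3^D\gamma+1)|X|}\|Y\|,\qquad \gamma\in\{1,\gamma'\},\quad |t|\le t_0 . \tag{B3}
$$

Let $\mathsf s(\lambda)$ and $\mathsf d(\lambda)$ be the least constants such that, for all $Y_1,Y_2$ and all $\tau\in[0,1]$,
$$
|\operatorname{tr}(Y_1e^{-G_\lambda})|\le\mathsf s(\lambda)\|Y_1\|_{(1)},
$$
$$
|\operatorname{tr}(Y_1e^{-\tau G_\lambda}Y_2e^{-(1-\tau)G_\lambda})|\le\mathsf d(\lambda)\|Y_1\|_{(1)}\|Y_2\|_{(\gamma')}.
$$
Both are finite because the system is finite. We claim that
$$
\mathsf d(\lambda)\le6\,\mathsf s(\lambda). \tag{B4}
$$

Take $\|Y_1\|_{(1)}=1$, and let $Y_2$ act on $X$ and $A^c$ with $\|Y_2\|=1$. Apply the maximum principle to the entire function
$$
f(w)=e^{(|X|+1)(w-\tau)^2}\operatorname{tr}\big(Y_1e^{-wG_\lambda}Y_2e^{-(1-w)G_\lambda}\big)
$$
on the rectangle $0\le\operatorname{Re}w\le1$, $|\operatorname{Im}w|\le t_0$. The imaginary part of $w$ only evolves $Y_2$ in real time.

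On the two vertical sides the trace is static, and (B3) gives
$$
|f|\le2e^{|X|+1}e^{(3^D+1)|X|}\mathsf s(\lambda)\le6e^{\gamma'|X|}\mathsf s(\lambda).
$$
On the two horizontal sides it gives
$$
|f|\le2e^{(|X|+1)(1-t_0^2)}e^{(3^D\gamma'+1)|X|}\mathsf d(\lambda)\le\tfrac12\mathsf d(\lambda).
$$
Evaluating at $w=\tau$ and decomposing a general $Y_2$, we find $\mathsf d\le\max\{6\mathsf s,\mathsf d/2\}$. This proves (B4).

Duhamel's formula and (B4) now imply
$$
|\partial_\lambda\operatorname{tr}(Ye^{-G_\lambda})|\le CN\,\mathsf s(\lambda)\|Y\|_{(1)}. \tag{B5}
$$
By Grönwall's inequality along rays, $\mathsf s(\lambda)\le2\mathsf s(0)$ for $|\lambda|\le c/N$.

At $\lambda=0$ the two systems are decoupled. Taking the partial expectation in the Gibbs state of $K$ does not increase operator norms. Lemma A.2 therefore gives $\mathsf s(0)\le C|A||\operatorname{tr}e^{-G_0}|$. Integrating (B5) with $Y=1$ yields
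$$
|\operatorname{tr}e^{-G_\lambda}-\operatorname{tr}e^{-G_0}|\le C|\lambda|N|A|\,|\operatorname{tr}e^{-G_0}|.
$$
This proves the proposition for small $c_*$. ∎

## Appendix C: A growth lemma for holomorphic functions

The following lemma is the central step. It allows the function to have complex zeros. We write $w_{\le i}=(w_0,\dots,w_i)$, and use $w_{<i}$ and $w_{>i}$ similarly.

**Lemma C.1.** For every $\varrho>1$ there is a constant $C_\varrho$ with the following property. For each $Q\ge3$ there is an integer $M\le C_\varrho\log^4Q$ for which the statement below holds.

Let $E(w_0,\dots,w_M)$ be holomorphic near the closed polydisc of radius $\varrho$, and positive on the cube $[0,1]^{M+1}$. Suppose that:

(a) $|E|\le e^Q$ on the polydisc, while $E\ge e^{-Q}$ and $\sum_i|\partial_i\log E|\le Q$ on the cube.

(b) For $2\le i\le M$, for $w_{<i}$ in the polydisc, $|w_i|\le1/Q$ and $y_{>i}$ in the cube,
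$$
|E(w_{\le i},y_{>i})|\le3E(0,\dots,0,y_{>i}).
$$

Then, for all $|w_0|,|w_1|\le\varrho$ and all $y$ in the cube,
$$
|E(w_0,w_1,y_{>1})|\le e^{C_\varrho\log^2Q}E(y).
$$

*Proof.* Constants in this proof depend only on $\varrho$. The variables $w$ range over the polydisc and $x,y$ over the cube. Define the complex growth and the real oscillation in the variables up to $i$ by
$$
d_i=\sup_{y_{>i}}\log\frac{\max_w|E(w_{\le i},y_{>i})|}{\min_xE(x_{\le i},y_{>i})},\qquad
o_i=\sup_{y_{>i}}\log\frac{\max_xE(x_{\le i},y_{>i})}{\min_xE(x_{\le i},y_{>i})}.
$$
By (a), $d_M\le2Q$. We must show that $d_1\le C\log^2Q$.

*Step 1: real oscillation is smaller than complex growth.* We prove that
$$
o_i\le1+(1-\omega)d_i,\qquad\omega=\frac{c}{\log Q}. \tag{C1}
$$
Fix $y_{>i}$. Let $x$ and $x'$ be a real maximiser and a real minimiser, and put
$$
f(\lambda)=\frac{E(x+\lambda(x'-x),y_{>i})}{E(x',y_{>i})}.
$$
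On the $(\varrho-1)$-neighbourhood $\Omega$ of $[0,1]$ we have $|f|\le e^{d_i}$. On the interval $I=[1-1/Q,1]$, assumption (a) gives $|f|\le e$.

The harmonic measure of $I$ in $\Omega\setminus I$, seen from $0$, is at least $c/\log Q$. To check this, take the Green potential in $\Omega$ of the uniform probability measure on $I$. It is harmonic off $I$ and vanishes on $\partial\Omega$. It is at most $C\log Q$ everywhere and at least $c$ at $0$.

The two-constants theorem applied to $f(0)$ now gives (C1).

*Step 2: complex growth is controlled by real oscillation further out.* We prove that, for $i,m\ge1$ with $i+m\le M$,
$$
d_i\le o_{i+m}+C\Big(1+\frac{d_{i+m}}m\Big)\log Q. \tag{C2}
$$
Fix $y_{>i+m}$ and write $d=d_{i+m}$. Let $E_-$ and $E_+$ be the minimum and maximum of $E(x_{\le i+m},y_{>i+m})$ over $x$ in the cube.

Fix also $w_{\le i}$, and expand in the next $m$ variables:
$$
f(v)=E(w_{\le i},v_1,\dots,v_m,y_{>i+m})=\sum_{k\in\mathbb N^m}f_kv^k .
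$$
Cauchy's estimate gives $|f_k|\le e^dE_-\varrho^{-|k|}$. In particular, the series converges absolutely on $[0,1]^m$.

Choose an integer $\theta$ with $0\le\theta\le C(1+d/m)$ such that
$$
\eta:=\sum_{k>\theta}\varrho^{-k}\le\tfrac12e^{-d/m}.
$$
Let $v\in[0,1]^m$. The monomials in which every $k_l$ exceeds $\theta$ contribute at most $e^dE_-\eta^m\le E_-$.

Group the remaining monomials by the first index $l$ for which $k_l\le\theta$. Within such a group the exponents $k_{l+1},\dots,k_m$ are unrestricted, so we can sum over them. The result is the coefficient of $v_1^{k_1}\cdots v_l^{k_l}$ in $f$, with $v_{>l}$ held at their real values.

Estimate this coefficient by (b), using Cauchy's formula with radii $\varrho,\dots,\varrho,1/Q$. Its modulus is at most
$$
3E_+\,\varrho^{-(k_1+\dots+k_{l-1})}Q^{k_l}.
$$
The group with index $l$ therefore contributes at most $6E_+\eta^{l-1}Q^\theta$. Summing over $l$ gives
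$$
|f(v)|\le13\,Q^\theta E_+ .
$$
The minimum in the definition of $d_i$ is at least $E_-$, and $E_+/E_-\le e^{o_{i+m}}$. This proves (C2).

*Step 3: iteration.* Take $m=\lceil C'\log^2Q\rceil$ with $C'$ large. Then (C1) and (C2) give
$$
d_i\le(1-\omega/2)\,d_{i+m}+C\log Q .
$$
Put $p=\lceil2\omega^{-1}\log(2Q)\rceil$ and $M=1+pm$. Applying the last inequality $p$ times yields
$$
d_1\le1+2C\omega^{-1}\log Q\le C''\log^2Q .
$$
∎

## Appendix D: Proof of weak mixing

Throughout this appendix we assume Condition II.1. We first bound the influence of the exterior on one term of the Hamiltonian, and then deduce Theorem II.2.

### 1. Influence on a single term

Fix a site $o$. For $s\in[0,1]$, let $H_s=U+sh_o+\sum_{j\ne o}h_j$.

**Proposition D.1.** For every Hermitian $W$ supported outside $\Lambda(o,R)$ and every $s\in[0,1]$,
$$
|\langle h_o\rangle_{H_s+W}-\langle h_o\rangle_{H_s}|\le Ce^{-cR}.
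$$

*Proof.* We may assume that $R$ exceeds any given constant.

*Change of variable.* Let
$$
\psi(w)=\frac{\log(1-\vartheta w)}{\log(1-\vartheta)} .
$$
Choose $\vartheta<1$ close to one, and then $\varrho\in(1,1/\vartheta)$ close to one. Then $\psi$ maps the disc $|w|\le\varrho$ into the $\delta_*$-neighbourhood of $[0,1]$. It maps $[0,1]$ onto itself, fixes both endpoints, and has derivative at least $\psi'(0)>0$ there.

*Shells.* Put $Q=R^{2D+1}$ and take $M=O(\log^4R)$ from Lemma C.1. Define
$$
S_0=\{o\},\qquad S_1=\{j:0<|j-o|\le R/2\},
$$
and, for $2\le i\le M$,
$$
S_i=\{j:R/2+2r_0(i-2)<|j-o|\le R/2+2r_0(i-1)\}.
$$
Sites outside $\Lambda$ are omitted. For large $R$, every term centred in one of these sets is supported in $\Lambda(o,R)$.

Let $K$ be the sum of $W$ and all the remaining terms $h_j$. Set
$$
G(w)=U+\sum_{i=0}^M\psi(w_i)\sum_{j\in S_i}h_j,\qquad
E(w)=\mathcal N\,\frac{\operatorname{tr}e^{-G(w)-K}}{\operatorname{tr}e^{-G(w)}},
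$$
where $\mathcal N>0$ is chosen so that $E(0)=1$. The denominator has no zeros on the polydisc. Hence $E$ is holomorphic near the polydisc, and it is positive on the cube.

*Hypothesis (a) of Lemma C.1.* By (A2), the modulus of the numerator is at most $e^{CR^D}$ times its value at $0$. By Lemma A.2, the logarithmic derivative of the denominator along $t\mapsto tw$ is at most $CR^{2D}$ in modulus. Thus $|E|\le e^{CR^{2D}}\le e^Q$.

On the cube all the Hamiltonians are Hermitian, so $\sum_i|\partial_i\log E|\le CR^D\le Q$. This also gives $E\ge e^{-Q}$ there.

*Hypothesis (b).* Fix $i\ge2$ and put
$$
A=\Lambda\big(o,\,R/2+2r_0(i-2)+r_0\big).
$$
Terms centred in $S_0,\dots,S_{i-1}$ act inside $A$. Terms centred in later shells act outside $A$, and so does $K$.

Suppose that $|w_i|\le1/Q$ and that the later variables lie in $[0,1]$. Then $|\psi(w_i)|\le C/Q$. Proposition B.1 applies to both the numerator and the denominator, with $V=\sum_{j\in S_i}h_j$.

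The two interior partition functions cancel. The ratio of the exterior ones, multiplied by $\mathcal N$, is $E(0,\dots,0,y_{>i})$. The error factors have ratio at most $3$ in modulus. This proves (b).

Write $E_1(w_0,w_1)=E(w_0,w_1,1,\dots,1)$. Lemma C.1 now gives
$$
|E_1(w_0,w_1)|\le e^{C\log^2R}\min_{[0,1]^2}E_1\qquad(|w_0|,|w_1|\le\varrho). \tag{D1}
$$

*Order of vanishing.* For the moment, give each term centred in $S_0\cup S_1$ its own multiplier $z_j$. Consider a Taylor monomial at zero that contains $z_o$ and involves at most $k=\lfloor R/(4r_0)\rfloor-1$ other variables. To compute its coefficient, set all variables absent from it to zero.

Connect two remaining terms when their balls overlap. The component of $h_o$ lies in $\Lambda(o,R/2-r_0)$, so it meets neither $K$ nor a term from the shells. It contributes the same factor to the numerator and the denominator. The ratio is then independent of $z_o$, and the coefficient vanishes.

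Consequently, $E_1(w_0,w_1)-E_1(0,w_1)$ vanishes to order at least $k+1$ at $w_1=0$. By (D1) and the Schwarz lemma,
$$
|E_1(w_0,1)-E_1(0,1)|\le2\varrho^{-k-1}e^{C\log^2R}\min_{[0,1]^2}E_1 .
$$
Cauchy's estimate in $w_0$ gives $|\partial_0\log E_1(w_0,1)|\le Ce^{-cR}$ for $w_0\in[0,1]$.

Finally, with $s=\psi(w_0)$,
$$
\partial_0\log E_1(w_0,1)=-\psi'(w_0)\Big(\langle h_o\rangle_{H_s+W}-\langle h_o\rangle_{G(w_0,1,\dots,1)}\Big).
$$
The second expectation does not depend on $W$. Comparing with the case $W=0$ proves the proposition. ∎

**Corollary D.2.** Let $W$ be as in Proposition D.1. The Gibbs states of $H_1+W$ and $H_0+W$ have marginals on $\Lambda\setminus\Lambda(o,R)$ that differ by at most $Ce^{-cR}$ in trace norm.

*Proof.* Let $O$ be Hermitian and supported outside $\Lambda(o,R)$, with $\|O\|\le1$. Put
$$
\varphi(\lambda)=\langle h_o\rangle_{H_s+W+\lambda O}.
$$
By Proposition D.1, $\varphi$ varies by at most $\epsilon=Ce^{-cR}$ over the real line. Duhamel's formula and (A1) give $|\varphi''|\le C$. Taylor's theorem at $\lambda=\sqrt\epsilon$ then yields $|\varphi'(0)|\le C\sqrt\epsilon$.

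The mixed derivatives of $\log\operatorname{tr}e^{-H_s-W-\lambda O}$ agree, so $\varphi'(0)=\partial_s\langle O\rangle_{H_s+W}$. Integrate over $s$ and maximise over $O$. ∎

### 2. Proof of Theorem II.2

Let $r=\operatorname{dist}(A,F)$, which we may assume to be large. Remove, one at a time, all terms $h_j$ with
$$
r/2-r_0<\operatorname{dist}(j,A)\le r/2+r_0 . \tag{D2}
$$
There are at most $|A|(2r+1)^D$ of them. Every intermediate vector of couplings lies in $\Phi$, and each ball $\Lambda(j,r/4)$ avoids $A\cup F$.

By Corollary D.2, the marginal on $AF$ changes in total by at most
$$
\epsilon=C|A|(2r+1)^De^{-cr}\le C'|A|e^{-r/\xi}.
$$
After the removal, no term connects the $r/2$-neighbourhood of $A$ to its complement. The final marginal is therefore a product $\tau_A\otimes\tau^W_F$, in which $\tau_A$ does not depend on $W$.

Taking marginals gives $\|\sigma_F^W-\tau_F^W\|_1\le\epsilon$. The case $W=0$ gives $\|\sigma_A-\tau_A\|_1\le\epsilon$. Hence
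$$
\|\sigma^W_{AF}-\sigma_A\otimes\sigma^W_F\|_1\le3\epsilon .
$$
∎

**Remark D.3 (Zeros in the couplings alone are not enough).** We use the equilibrium representation of Toom's automaton [23]. Place classical spins on a cube in $\mathbb Z^2\times\mathbb Z$. Whenever $(v,t)$ and its three predecessors lie in the cube, define
$$
V_{(v,t)}=\mathbf 1\big[s_{v,t}\ne\operatorname{maj}(s_{v,t-1},s_{v+e_1,t-1},s_{v+e_2,t-1})\big].
$$
Summing over spins from the last layer backwards shows that the partition function is a constant times $\prod_\alpha(1+e^{-\beta z_\alpha})$. It has no zeros when all $|\operatorname{Im}z_\alpha|<\pi/\beta$.

Now set $x_\alpha=1$, and use a strong field $W$ to pin the boundary spins that carry no term. The Gibbs measure becomes Toom's automaton with noise $1/(1+e^\beta)$. For large $\beta$, Toom's theorem shows that the central spin retains the sign of the pinned spins with probability at least $3/4$, uniformly in the volume. Thus weak mixing fails.

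## Appendix E: Clustering, the Markov property and uniqueness

We prove Corollary II.3. Part (a) is Theorem II.2 with $W=0$, applied with the smaller region in the role of $A$.

### 1. The Markov property

We use three known results.

- **Local Markov property [13].** For a Gibbs state of a bounded finite-range lattice Hamiltonian at fixed temperature, and any partition $\Lambda=A'\sqcup B'\sqcup F'$,
$$
I(A':F'|B')\le Cn^2\exp\big(C|A'|-c\operatorname{dist}(A',F')\big).
$$
- **Recovery [24].** For any state, some channel $B'\to A'B'$ recovers it from its marginal on $B'F'$ with trace-norm error at most $C\sqrt{I(A':F'|B')}$.
- **Continuity of the conditional entropy [25].** Together with data processing, this shows that recovery with error $\epsilon$ implies $I(A':F'|B')\le Cn\sqrt\epsilon$.

Let $r=\operatorname{dist}(A,F)$ be large, and let $\ell=c_1r^{1/D}$ for a small constant $c_1$. Remove the terms (D2) one at a time.

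Consider the Gibbs states before and after removing $h_j$. By Corollary D.2, they agree outside $\Lambda(j,\ell)$ up to $Ce^{-c\ell}$. By the first two results above, each can be recovered from this marginal by a channel supported in $\Lambda(j,r/4)\subset B$. If $c_1$ is small enough, the recovery error is at most $Cne^{-cr}$. There are therefore channels on $B$ that convert either state into the other with error $Cne^{-c\ell}$.

Starting from $\sigma_{BF}$, apply the channels that remove all the terms (D2). The Gibbs state obtained after this removal is a product between the $r/2$-neighbourhood of $A$ and its complement. Replace the inner factor by a fresh copy that includes $A$, and then apply the channels that restore the terms.

This defines a channel $B\to AB$ that recovers $\sigma$ with error at most $Cn^2e^{-c\ell}$. The third result gives (b). ∎

### 2. Uniqueness of the KMS state

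Let $\omega$ be a $\beta$-KMS state and let $B$ be a finite set. Write $H^B$ for the sum of the terms that meet $B$. For large $\Lambda$, define
$$
\mathcal F_\Lambda(\rho)=\beta\rho(H^B)-S(B|\Lambda\setminus B)_\rho,\qquad\mathcal F=\lim_\Lambda\mathcal F_\Lambda .
$$
The limit is increasing, by strong subadditivity. Araki and Sewell [26] proved that $\omega$ minimises $\mathcal F$ among the states that agree with it outside $B$.

Let $\rho^\Lambda$ minimise $\mathcal F_\Lambda$ among the states on $\Lambda$ with marginal $\omega_{\Lambda\setminus B}$. KMS states have faithful local marginals, so the minimiser has full rank. Lagrange multipliers show that $\rho^\Lambda=\sigma^W$ for some Hermitian $W$ on $\Lambda\setminus B$. It follows that the relative entropy satisfies
$$
D(\omega_\Lambda\|\rho^\Lambda)=\mathcal F_\Lambda(\omega)-\mathcal F_\Lambda(\rho^\Lambda).
$$

Take any subsequence along which $\rho^\Lambda$ converges weakly to a state $\omega'$. This state agrees with $\omega$ outside $B$. Since $\mathcal F_\Lambda$ increases with $\Lambda$,
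$$
\liminf\mathcal F_\Lambda(\rho^\Lambda)\ge\mathcal F(\omega')\ge\mathcal F(\omega).
$$
Hence $D(\omega_\Lambda\|\rho^\Lambda)\to0$.

For $A\subset B$, Pinsker's inequality and Theorem II.2 now give
$$
\limsup_\Lambda\|\omega_A-\sigma_A\|_1\le C|A|e^{-\operatorname{dist}(A,B^c)/\xi}.
$$
Letting $B$ grow shows that $\omega$ is the limit of the free-boundary Gibbs states. Existence is standard, since every weak limit point of those states is KMS. This proves (c). ∎

## Appendix F: XXZ ferromagnets

We prove Theorem II.4. After a global spin flip we may assume $\mu>0$. Let $\hat N$ count the spins in state $|1\rangle$, and write
$$
V_e=1-Z_iZ_j-\Delta_e(X_iX_j+Y_iY_j),\qquad K(z)=\sum_ez_eV_e .
$$
Since $\hat N$ commutes with $K(z)$, the Gibbs operator is a non-zero multiple of
$$
\rho(z,\zeta)=\zeta^{\hat N}e^{-\beta K(z)}
$$
at the physical value $\zeta_*=e^{-2\beta\mu}$. Fix $\zeta_1\in(\zeta_*,1)$.

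For a Pauli string $P$ with non-empty support $S$, put
$$
f_P(z,\zeta)=\frac{\operatorname{tr}P\rho(z,\zeta)}{\operatorname{tr}\rho(z,\zeta)} .
$$
Let $M_i=(1+\lambda P_i)\operatorname{diag}(1,\zeta)$ for $i\in S$, and $M_i=\operatorname{diag}(1,\zeta)$ otherwise. By Lemma A.1, we obtain $\operatorname{tr}\rho\neq0$ and $|f_P|\le C^{|S|}$ as soon as
$$
\operatorname{tr}\Big[e^{-\beta K(z)}\bigotimes_iM_i\Big]\ne0\qquad\text{for all }|\lambda|\le c. \tag{F1}
$$

### 1. Real couplings and complex field

**Lemma F.1.** Property (F1) holds when all $z_e\ge0$ and $|\zeta|\le\zeta_1$.

*Proof.* This is the contraction argument of [20], which we recall. Call a matrix $M$ *Lee–Yang* if
$$
\sum_{s,s'}\langle s|M|s'\rangle u^sv^{s'}\neq0\qquad\text{whenever all }|u_i|,|v_i|<1 .
$$
Asano's lemma states that if $c_0+c_1u+c_2v+c_3uv$ has no zeros for $|u|,|v|<1$, then $c_0+c_3w$ has none for $|w|<1$.

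Applying it repeatedly shows the following for Lee–Yang matrices $M,M'$ and $|w|<1$. The matrix $Mw^{\hat N}M'$ is Lee–Yang, and $\operatorname{tr}(Mw^{\hat N}M'w^{\hat N})\ne0$. By Hurwitz's theorem, non-zero products and non-zero limits of Lee–Yang matrices are Lee–Yang.

For $t\ge0$, the polynomial of $e^{tZ_1Z_2}$ is proportional to
$$
1+e^{-2t}(u_1v_1+u_2v_2)+u_1v_1u_2v_2 .
$$
It has no zeros in the open polydisc, since $|1+pw|\ge|p+w|$ for $p\in[0,1]$ and $|w|<1$.

The polynomial of $e^{t\,\mathrm{SWAP}}$ is
$$
\cosh t\,(1+u_1v_1)(1+u_2v_2)+\sinh t\,(1+u_1v_2)(1+u_2v_1).
$$
At a zero we would have $m(u_1)/m(u_2)=-\tanh t$, where $m(u)=(1+uv_1)/(1+uv_2)$. This is impossible, because $m$ maps the unit disc onto a convex set that avoids $0$.

Up to a scalar and a conjugation by $Z_i$, the gate $e^{-tV_e}$ is a product of gates of these two types. By the Trotter formula, $e^{-\beta K(z)}$ is Lee–Yang.

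For $|\lambda|\le(1-\zeta_1)/5$, the modulus of the $00$ entry of $M_i$ exceeds the sum of the moduli of its other entries. So $\bigotimes_iM_i=w^{\hat N}M'w^{\hat N}$ for some $w\in(0,1)$ and some Lee–Yang matrix $M'$. This gives (F1). ∎

### 2. Complex couplings and large field

**Lemma F.2.** There is $\zeta_0\in(0,\zeta_*)$ such that (F1) holds for all complex $z$ with $|z_e|\le9$ and all $|\zeta|\le\zeta_0$.

*Proof.* Taking $\zeta_0$ and $c$ small ensures that $\|M_i-|0\rangle\langle0|\|\le\epsilon$, for an $\epsilon\le1/4$ of our choice.

Expand $e^{-\beta K(z)}=\sum_\Gamma K_\Gamma$, where $K_\Gamma$ collects the terms of the exponential series that use exactly the edge set $\Gamma$. These operators factorise over the connected components of $\Gamma$.

After division by $\prod_i\operatorname{tr}M_i$, the trace in (F1) is therefore a polymer partition function. The polymers are connected edge sets $\Gamma$, and compatible polymers have disjoint vertex sets. If $X$ is the vertex set of $\Gamma$, its weight is
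$$
w(\Gamma)=\frac{\operatorname{tr}_X\big(K_\Gamma\bigotimes_{i\in X}M_i\big)}{\prod_{i\in X}\operatorname{tr}M_i}.
$$

Each $V_e$ conserves $\hat N$ and annihilates $|00\rangle$. On a basis state $|s\rangle$ with $|s|$ flipped spins, at most $2D|s|$ of the $V_e$ therefore act non-trivially. For any $\theta\in(0,1)$,
$$
\sum_{s'}|\langle s'|K_\Gamma|s\rangle|\le\sum_{k\ge|\Gamma|}\frac{(C_1|s|)^k}{k!}\le\theta^{|\Gamma|}e^{C_1|s|/\theta},
$$
where $C_1$ depends only on $D$ and $\beta$. We also have
$$
\Big|\langle s|\bigotimes_{i\in X}M_i|s'\rangle\Big|\le(5/4)^{|X|}\epsilon^{|s|},\qquad|\operatorname{tr}M_i|\ge\tfrac12 .
$$

Choose $\epsilon\le e^{-C_1/\theta}$. Summing over $s$ gives
$$
|w(\Gamma)|\le5^{|X|}\theta^{|\Gamma|}\le(25\theta)^{|\Gamma|}.
$$
For $\theta$ small in terms of $D$, the sum of $|w(\Gamma)|e^{|X|}$ over the polymers through any given site is at most one. By the Kotecký–Preiss criterion [27], the polymer partition function is non-zero. ∎

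### 3. Complex couplings at the physical field

The last step is a form of Bernstein's argument for separately analytic functions. Fix vectors $x,y^{(1)},\dots,y^{(4)}$ with entries in $[0,1]$, and put
$$
z(t)=x+\sum_{l=1}^4t_ly^{(l)} .
$$
For $t\in[0,1]^4$, expand in Chebyshev polynomials:
$$
f_P(z(t),\zeta)=\sum_{k\in\mathbb N^4}c_k(\zeta)\prod_{l=1}^4T_{k_l}(2t_l-1).
$$

By Lemma F.1, each $c_k$ is holomorphic for $|\zeta|\le\zeta_1$ and bounded there by $16C^{|S|}$.

For $|\zeta|\le\zeta_0$, Lemma F.2 extends the function holomorphically to $|t_l|\le2$, with the same bound $C^{|S|}$. This region contains the product of the Bernstein ellipses of parameter $2$ around $[0,1]$. Hence $|c_k(\zeta)|\le16C^{|S|}2^{-|k|}$ for such $\zeta$.

Hadamard's three-circles theorem now gives
$$
|c_k(\zeta_*)|\le16C^{|S|}2^{-\nu|k|},\qquad\nu=\frac{\log(\zeta_1/\zeta_*)}{\log(\zeta_1/\zeta_0)}>0 .
$$
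At $\zeta=\zeta_*$, the series thus converges on the product of the Bernstein ellipses of parameter $2^{\nu/2}$. Its sum $\tilde f_P$ is holomorphic there and bounded by $C_2^{|S|}$. This domain contains a polydisc $\{|t_l|\le\delta\}$. Both $\delta$ and $C_2$ depend only on $D,\beta,\mu$.

By the identity theorem,
$$
\operatorname{tr}P\rho(z(t),\zeta_*)=\tilde f_P(t)\,\operatorname{tr}\rho(z(t),\zeta_*)
$$
throughout the domain. If $\operatorname{tr}\rho$ vanished at some point, then every Pauli coefficient of $\rho$ would vanish there. This is impossible because $\rho$ is invertible. Hence $\operatorname{tr}\rho\ne0$ and $|f_P|\le C_2^{|S|}$ on the domain.

Finally, every $z\in\Phi_\delta$ can be written as $z(t)$ with $t=(\delta,-\delta,i\delta,-i\delta)$. Choose $x$ nearest to $z$, and let the $y^{(l)}$ be the positive and negative parts of $\operatorname{Re}(z-x)/\delta$ and $\operatorname{Im}(z-x)/\delta$.

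The bound on $f_P$ therefore holds on all of $\Phi_\delta$. By the observation after Lemma A.1, Condition II.1(i) follows. This proves Theorem II.4. ∎
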